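Claude

*Autonomous unpublished manuscript*

UDC 519.217

# A SHORT PROOF OF THE ERGODIC AND APPROXIMATION THEOREM FOR THE LINEAR LEARNING MODEL

**Abstract.** We prove Usachev's theorem on the Bush–Mosteller model in a stationary environment and its finite approximations of order $k\ge2$. Convergence, which holds when there is only one minimal invariant set, follows from a maximum principle for a sequence of numbers. The term "absorbing set" and two clauses of the printed theorem are made precise.

In the learning model of Bush and Mosteller ($^1$), a trial consists of a conditional stimulus $\alpha$, a reaction $\beta$ and an unconditioned stimulus $\gamma$, each taken from a finite set. The triple $\omega=(\alpha,\beta,\gamma)$ is called an event, and $\Omega$ is the set of events. The subject's behavior is a stochastic matrix $x=\|x(\beta\mid\alpha)\|$. The behaviors form a compact convex set $X$. Two assumptions are made throughout:

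a) The environment is stationary: under behavior $x$ the event $\omega$ has probability $p(\omega\mid x)=p(\alpha)\,x(\beta\mid\alpha)\,p(\gamma\mid\alpha,\beta)$. This is an affine function of $x$.

b) The event $\omega$ replaces $x$ by $\psi_\omega(x)=a_\omega x+(1-a_\omega)z_\omega$, where $z_\omega\in X$ and $0<a_\omega<1$.

The successive behaviors form a Markov chain $\xi(t)$. For a word $w=\omega_1\dots\omega_j$ of length $|w|=j$, put $\psi_w=\psi_{\omega_j}\circ\dots\circ\psi_{\omega_1}$. Then
$$\psi_w(x)=a_wx+(1-a_w)z_w,\qquad a_w=a_{\omega_1}\cdots a_{\omega_j},$$
and the fixed point $z_w$ is a convex combination of the $z_{\omega_i}$.

The approximation of order $k$, introduced by Usachev ($^2$), is the following finite chain $\xi_k(t)$. Its state is a word $s\in\Omega^k$, and its behavior in that state is $z_s$. With probability $p(\omega\mid z_s)$ it appends $\omega$ to $s$ and erases the first letter.\*

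The main result of ($^2$), Theorem 4 there, compares $\xi$ with $\xi_k$. It is proved below as Theorem 3, without the auxiliary theorems of ($^2$). Apart from elementary analysis and the definition of the closed classes of a stochastic matrix, the proof needs only the Riesz representation theorem.

Consider first a chain on an arbitrary set $S$ which moves from $s$ to a state $s\omega$ with probability $p(\omega\mid s)$, $\omega\in\Omega$. Write $sw$ for the result of applying the letters of $w$ in turn. For a bounded function $f$ put
$$Tf(s)=\sum_\omega p(\omega\mid s)f(s\omega),\qquad V_j(f)=\sup_{s,s'\in S,\ |w|=j}|f(sw)-f(s'w)|.$$
Thus $V_0(f)$ is the oscillation of $f$, and $V_0(f)\ge V_1(f)\ge\dots$

**Theorem 1.** *Let $0<a<1$, and suppose:*

*A) for each word $w$ of length $j\ge1$ there is a distribution $\nu_w$ on $\Omega$ such that $p(\cdot\mid sw)\ge(1-a^j)\nu_w$ for all $s$;*

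*B) there are $m\ge1$, $\delta>0$ and $\omega^*$ such that, from every initial state, the $m$-th event is $\omega^*$ with probability at least $\delta$.*

*If $f$ is bounded and $V_j(f)\to0$, then $T^nf$ converges uniformly to a constant.*

**Proof.** Let $g$ be bounded. By A), $Tg(sw)$ equals $(1-a^j)\sum_\omega\nu_w(\omega)g(sw\omega)$ plus $a^j$ times an average of values of $g$. By B), $T^mg(s)$ equals $\delta$ times an average of values $g(s'\omega^*)$ plus $1-\delta$ times an average of values of $g$. Hence
$$V_j(Tg)\le a^jV_0(g)+(1-a^j)V_{j+1}(g)\qquad(j\ge1),\tag{1}$$
$$V_0(T^mg)\le(1-\delta)V_0(g)+\delta V_1(g).\tag{2}$$
Put $v_j=\limsup_nV_j(T^nf)$, so that $v_j\le v_0$. By (2), $v_1=v_0$. By (1), $v_j=v_0$ implies $v_{j+1}=v_0$. So all the $v_j$ are equal.

The intervals $[\inf T^nf,\sup T^nf]$ are nested. Iterating (1) therefore gives
$$V_j(T^nf)\le \frac{a^j}{1-a}V_0(f)+V_{j+n}(f),$$
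whence $v_j\to0$. Thus $v_0=0$, and the intervals shrink to a point. ∎

Results of this kind go back to Doeblin and Fortet ($^3$). The usual proofs construct a coupling and estimate its runs of agreement ($^{4,5}$), apply the Ionescu Tulcea–Marinescu operator theorem ($^6$), or extract limit functions by the Arzelà–Ascoli theorem and apply a maximum principle to them ($^7$). The argument closest to ours is that of Bressaud, Fernández and Galves ($^5$): inequality (1) is the analytic form of their comparison with an auxiliary chain on the integers. The maximum principle is borrowed from ($^7$). Applied to the numbers $v_j$ instead of to functions, it requires neither compactness nor an analysis of the auxiliary chain. Condition B) is of the type first used by Lamperti and Suppes ($^8$), who later had to strengthen it to a condition on runs. One event suffices here because A) holds already for $j=1$.

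We return to the learning model and treat all the chains at once, regarding $\xi$ as the chain of order $k=\infty$. Denote by $x(s)$ the behavior in state $s$. Put $a=\max a_\omega$ and $b=\min a_\omega$.

If $|w|\le k$, then $x(sw)\in\psi_w(X)$. Indeed, for finite $k$ this behavior is the fixed point of a composition ending in $\psi_w$. Write $w=vu$, where $u$ may be empty (then $a_u=1$). Every point of $\psi_u\psi_v(X)$ is a convex combination of behaviors in which $z_v$ has weight $a_u(1-a_v)$. By a),
$$p(\cdot\mid svu)\ge a_u(1-a_v)\,p(\cdot\mid z_v)\qquad(|vu|\le k).\tag{3}$$

Let $Q$ be the stochastic matrix on $\Omega$ with entries $q(\omega,\omega')=p(\omega'\mid z_\omega)$. By a *class* we mean a closed communicating class of $Q$. An event is *possible* at a state if it has positive probability there. A nonempty closed set of states is *invariant* if the chain cannot leave it, and *minimal* if, in addition, it contains no smaller invariant set.

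Let $\bar\omega$ denote the state $z_\omega$ of $\xi$, or the state $\omega\dots\omega$ of $\xi_k$. For a class $J$, let $M_J^k$ be the smallest invariant set of the chain of order $k$ that contains $\bar\omega$ for all $\omega\in J$.

**Theorem 2.** *For $2\le k\le\infty$, the sets $M_J^k$ are pairwise disjoint and are exactly the minimal sets. The events possible somewhere in $M_J^k$ are those of $J$.*

**Proof.** At a convex combination of the $z_\omega$, $\omega\in J$, only events of $J$ are possible. So the convex hull of these points (for $\xi$), or the set $J^k$ (for $\xi_k$), is invariant and contains $M_J^k$. Each event of $J$ is possible at some $\bar\omega$, $\omega\in J$. This proves the last assertion and the disjointness.

Let $A$ be invariant, $s\omega\in A$ and $q(\omega,\omega')>0$. By (3) with $v=\omega$, the event $\omega'$ can now occur $k$ times in succession, or arbitrarily often if $k=\infty$. Since $A$ is closed, $\bar\omega'\in A$. Now $A$ contains some state of the form $s\omega$, and $\bar\omega'=\bar\omega'\omega'$ is again of this form. Following a path of $Q$ into a class $J$ and through all its elements, we obtain $A\supset M_J^k$. Thus every invariant set contains one of the disjoint invariant sets $M_J^k$, and so these are the minimal sets. ∎

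Call a behavior *absorbing* if it is the only behavior of some minimal set. Call a finite chain *ergodic* if its distribution tends to a limit independent of the initial state.

**Theorem 3.** *Assume a) and b), and let $k$ range over the integers $k\ge2$.*

*1) Suppose that $\xi$, or some $\xi_k$, has only one minimal set. Then every $\xi_k$ is ergodic. The distribution of $\xi(t)$ converges weakly to an invariant distribution $\mu$ independent of $\xi(0)$. The limiting distributions $\mu_k$ of the behavior of $\xi_k$ converge weakly to $\mu$ as $k\to\infty$.*

*2) The chains $\xi$ and $\xi_k$ have equally many minimal sets. The behaviors of each minimal set of $\xi_k$ lie in the corresponding minimal set of $\xi$, and the same events are possible in the two sets. The inclusion is proper unless both reduce to one behavior.*

*3) The chains $\xi$ and $\xi_k$ have the same absorbing behaviors, and each of these is one of the fixed points $z_\omega$.*

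The term "absorbing set" is not defined in ($^2$). We understand a chain to have absorbing sets when it has several minimal sets. This gives 1) its greatest possible scope, since two disjoint invariant sets exclude a common limit. One may also count a sole minimal set as absorbing when it has only one behavior, or when some event is impossible in it. By 2), the two chains still agree under these conventions.\*\*

Two printed clauses need qualification. First, the inclusion in 2) cannot be proper for an absorbing behavior. Second, ($^2$) calls the absorbing behaviors "simple matrices". If this means matrices of zeros and ones, it fails when all the $z_\omega$ equal one other matrix. It holds if all $p(\alpha)>0$ and events with the same stimulus $\alpha$ but different reactions have different fixed points, because every event possible at an absorbing behavior must fix it.

**Proof.** 1) We apply Theorem 1 to the chain of order $k$, $2\le k\le\infty$. For $|w|\le k$, condition A) is (3) with $u$ empty. For $|w|>k$ it is trivial, since $sw$ does not depend on $s$.

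To check B), let $\pi_t$ be the distribution of the $t$-th event, written as a row, and put $c=b(1-a)$. Take expectations in (3), with $v$ the $t$-th event and $u$ either empty or the next event. This gives $\pi_{t+1}\ge c\pi_tQ$ and $\pi_{t+2}\ge c\pi_tQ$; here we use $k\ge2$. So $\pi_{t+2}$ dominates both $c^2\pi_tQ^2$ and $c^2\pi_tQ$, and hence their mean. With $L=(I+Q)/2$ and $r=|\Omega|$ we obtain
$$\pi_{t+2}\ge c^2\pi_tQL,\qquad \pi_{2r+1}\ge c^{2r}(\pi_1Q^r)L^r.\tag{4}$$
By Theorem 2, $Q$ has only one class. An element $\omega^*$ of it is reachable from every event in at most $r$ steps, so the column $\omega^*$ of $L^r$ is positive. As $\pi_1Q^r$ is a distribution, B) holds with $m=2r+1$ and $\delta=c^{2r}\min_\omega L^r(\omega,\omega^*)$.

For finite $k$ every function has $V_k(f)=0$, so $\xi_k$ is ergodic.

From now on $T$ and $V_j$ refer to $\xi$. Every continuous $f$ on $X$ has $V_j(f)\to0$, by uniform continuity. So $T^nf$ tends uniformly to a constant $\mu(f)$. The functional $\mu$ is linear and positive, and $\mu(1)=1$, so it is a probability measure. It is invariant, since $Tf$ is continuous and $\mu(Tf)=\mu(f)$.

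Let $\xi_k$ pass from the word $s$ to the word $w$ by the event $\omega$. Both $z_w$ and $\psi_\omega(z_s)$ lie in $\psi_w(X)$, so a continuous function $g$ differs at these points by at most $V_k(g)$. Averaging over one step of the stationary chain $\xi_k$ gives $|\mu_k(g)-\mu_k(Tg)|\le V_k(g)$. Take $g=f,Tf,\dots,T^{n-1}f$ and add. Since $\mu(f)$ and $\mu_k(T^nf)$ both lie between the extreme values of $T^nf$,
$$|\mu_k(f)-\mu(f)|\le\sum_{i<n}V_k(T^if)+V_0(T^nf).\tag{5}$$
Let $k\to\infty$, and then $n\to\infty$.

2), 3) Theorem 2 pairs $M_J^k$ with $M_J^\infty$ and identifies the possible events. In the chain $\xi$, by (3), once $\omega$ has occurred, every $\omega'$ with $q(\omega,\omega')>0$ stays possible forever. Start from some $z_\omega$, $\omega\in J$, and follow a path of $Q$ through all of $J$. We reach a point $y\in M_J^\infty$ from which every word over $J$ has positive probability. Repeating a word $w\in J^k$ indefinitely shows that $z_w\in M_J^\infty$. Since $M_J^k\subset J^k$, the inclusion follows.

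If the points $z_\omega$, $\omega\in J$, coincide, both sets have this one behavior. Otherwise each has at least two. In that case $y\ne z_\omega$ for some $\omega\in J$, and the points $\psi_\omega^n(y)$ are distinct. So $M_J^\infty$ is infinite, whereas $M_J^k$ is finite. ∎

When all the $a_\omega$ are equal, the events form an imitation model in the sense of De Santis and Piccioni ($^9$), who characterize uniqueness for such models through the classes and periods of finite stochastic matrices. Inequality (4) allows unequal $a_\omega$ and settles accessibility and aperiodicity for all the chains together. This inequality and the argument with the numbers $v_j$ are the steps that I have not seen elsewhere.

We close with two supplements, neither of which was needed above.

The first gives rates under the hypothesis of 1). Put $\eta_j=\prod_{i\ge j}(1-a^i)^2$ and $\theta_j=1-\eta_j$, so that $\theta_0=1$ and $a^j\le\theta_j\le2a^j/(1-a)$. Use the seminorm $\|f\|=\sup_jV_j(f)/\theta_j$, of the kind employed in ($^5$). If $\|f\|\le1$, then (1) and (2) give
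$$V_j(Tf)\le1-\frac{\eta_j}{1-a^j}\le\theta_j-a^j\eta_1\quad(j\ge1),\qquad V_0(T^mf)\le1-\delta\eta_1.$$
Hence $\|Tf\|\le\|f\|$ and $\|T^mf\|\le\lambda\|f\|$, where $\lambda=1-\eta_1\min\{\delta,(1-a)/2\}$ is the same for all the chains. For Lipschitz functions of the behavior, the convergence in $t$ is therefore exponential, uniformly in $k\ge2$. For such functions (5) gives
$$|\mu_k(f)-\mu(f)|\le \frac{m\theta_k\|f\|}{1-\lambda}=O(a^k).$$

The second concerns the estimate for nonlinear models in Theorem 3 of ($^2$). Let the $\psi_\omega$ be contractions, with coefficient at most $a<1$, of a metric space $(X,\rho)$ of diameter $d$. The probabilities may depend on time. Suppose that $\sum_\omega|p_t(\omega\mid x)-p_t(\omega\mid y)|\le C_0\rho(x,y)$, and that the maps fixing a given point $x^*$ always have total probability at least $\delta$. For $t\le n$, let $F_t(x)$ be the probability, given $\xi(t)=x$, of a set of outcomes of the trials $n+1,\dots,n+l$. Then for every $m\ge1$
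$$|F_0(x)-F_0(y)|\le \varepsilon+q_{m,n},\qquad\varepsilon=\frac{a^mC_0d}{1-a},\tag{6}$$
where $q_{m,n}$ is the probability that $n$ Bernoulli trials with success probability $\delta$ contain no run of $m$ successes.

Indeed, one step backward in time turns a Lipschitz constant $K$ of such conditional probabilities into $aK+C_0/2$. So every $F_t$ has Lipschitz constant at most $C_0/(2-2a)$. Let $u_j(t)$ be the oscillation of $F_t$ on the closed ball of radius $a^jd$ about $x^*$. Then $u_m(t)\le\varepsilon$ and $u_j(n)\le1$. As in (2),
$$u_j(t)\le\delta u_{j+1}(t+1)+(1-\delta)u_0(t+1)\qquad(t<n).$$
The probability that $n-t$ further Bernoulli trials never reach a run of $m$, when the current run has length $j<m$, satisfies this recursion with equality. It is $0$ for $j=m$, and $1$ for $t=n$, $j<m$. By backward induction it is at least $u_j(t)-\varepsilon$, which proves (6).

Estimate (6) improves the success probability $\delta^2$ of ($^2$) to $\delta$. It also contains three necessary corrections: $n$ replaces $n+l$, a sum over $\omega$ replaces a maximum, and $x^*$ does not depend on time.\*\*\*

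---

\* In ($^2$) the state is the point $z_s$, labelled by $s$. Keeping the label makes the transition well defined when two words have the same fixed point. When the transition is well defined on the points themselves, they may be taken as the states, with no change in the proofs.

\*\* One cannot count every minimal set smaller than the state space. Suppose there are at least two reactions, and all entries of the $z_\omega$ and all probabilities of the environment are positive. Then $\xi_k$ is irreducible, whereas $\xi$ cannot leave the convex hull of the $z_\omega$.

\*\*\* With $q_{m,n+l}$, take $n=0$ and a set of outcomes determined by the first trial; the left side is fixed, while the right side can be made arbitrarily small. With a maximum over $\omega$, take $2N$ copies of the map $ax$ on $[0,1]$, half with probability $(1+x)/2N$ and half with $(1-x)/2N$; the bound fails for $n=m$ and $N>1/(1-a)$. With a moving fixed point, use $x/2$ or $x/3$ at odd times and $(x+1)/2$ or $(x+2)/3$ at even times. Lipschitz probabilities can make both orbits $\frac23,\frac13,\frac23,\dots$ and $\frac34,\frac14,\frac34,\dots$ certain, although $\delta=1$.
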